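\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CY}{\mathcal{C}^Y(X)}
\newcommand{\FCY}{\mathcal{FC}^Y(X)}
\newcommand{\ip}[2]{\langle #1 \mid #2 \rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Universal Approximation for\\
Generalized Convex Functions and their Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized convex function is a supremum of shifted sections of a kernel. The main results of \citet{nehzati} say that finite maxima of such sections approximate every generalized convex function and, when the sections are equi-semiconvex, its gradient. We derive both results from the open-cover argument behind Dini's theorem. The only estimate needed is the sum of two tangent inequalities. There are no conjugates, nets, subdifferentials or convergence theorems for convex functions. We also settle the sense in which the gradients converge: uniformly on every compact set of interior differentiability points of the target, hence almost everywhere and in $L^p$ for $p<\infty$. Uniform approximation on the whole differentiability set, which the original proof asserts, is in general impossible.
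\end{abstract}

\section{Introduction}\label{sec:intro}

Learning a transport potential or a buyer's indirect utility means searching over generalized convex functions (GCFs), the suprema of functions $x\mapsto\Phi(x,y)-p$ for a given kernel $\Phi$. A trainable model can keep only finitely many of these functions. Since transport maps and allocations are read off from gradients, one needs to know that this restriction loses neither values nor gradients.

\citet[Theorems 4.3 and 4.10]{nehzati} expresses this as two identities between the class $\CY$ of GCFs and the class $\FCY$ of finite maxima:
\begin{equation}\label{eq:goal}
\overline{\FCY}=\CY,\qquad\qquad \overline{\nabla\FCY}=\nabla\CY .
\end{equation}
The second assumes that the sections $\Phi(\cdot,y)$ are equi-semiconvex. The argument there develops generalized biconjugation, samples the conjugate on a net in $Y$, and then appeals to the convergence theory of convex functions.

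Our route is to list countably many of the shifted sections that define $f$, and to let $f_n$ be the maximum of the first $n$. The value error $f-f_n$ decreases to zero. The gradient error need not decrease, but it has an explicit upper bound that does. In both cases compactness turns monotone convergence into uniform convergence.

The second identity in \eqref{eq:goal} is stated in \citet{nehzati} without a topology, and its proof asserts uniform convergence wherever the gradients exist. In that sense the identity is false, even for the inner-product kernel. We prove it with uniformity on compact sets of differentiability points, and show that compactness cannot be dropped either near kinks or near the boundary.

\paragraph{Contributions.}
\begin{itemize}
\setlength{\itemsep}{1pt}
\item One short argument for approximating values and gradients (Theorems~\ref{thm:values} and~\ref{thm:gradients}). It needs no structure on $Y$ and also covers log-sum-exp models (Theorem~\ref{thm:smooth}).
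\item Proofs of the inclusions ``$\subseteq$'' in \eqref{eq:goal}, which the original proofs do not address.
\item Two examples in which no choice of finite maxima approximates the gradient uniformly (Proposition~\ref{prop:sharp}).
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:background} fixes notation. The results are stated in Section~\ref{sec:method} and applied in Section~\ref{sec:applications}. Their proofs are in Appendix~\ref{appendix}.

\section{Related Work}\label{sec:related}

One line of work discretizes the conjugate. \citet[Theorem 1]{cohen} do this for the squared distance on a compact manifold. They use the involution property of the $c$-transform, a Lipschitz bound on the conjugate and an $\epsilon$-net, and they obtain almost everywhere convergence of gradients by tracking the optimal support point. \citet{nehzati} treats values in the same way for general kernels, and reduces the gradient statement to the convex case by adding a quadratic.

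Closest to this note is \citet[Proposition 2.1]{kunisch}. They approximate a semiconcave function by a monotone sequence of finite minima of $C^2$ functions, with the same modes of convergence as ours, including uniformity on compact sets of differentiability points. Their proof has three parts: a grid and a Lipschitz estimate for the values, \citet[Theorem 3.3.3]{cannarsa} for almost everywhere convergence, and a subsequence argument with superdifferentials for uniformity. Here one inequality and one covering argument do the work of all three. Our gradient approximation does not even use uniform convergence of the values.

The ingredients are classical. For convergence of gradients of convex functions see \citet[Theorems 24.5 and 25.7]{rockafellar}, and \citet[Theorem 2]{huang} in a learning context. Trapping a gradient between difference quotients is the standard idea in this subject, and \citet{nehzati} recalls it as motivation. Our open sets are modeled on those, defined by symmetric second differences, which show that the Fr\'echet differentiability points of a convex function form a $G_\delta$ set \citep[Chapter 1]{phelps}. The covering argument is Dini's. Stability of GCFs under suprema is standard \citep[Proposition 2.2]{bartz}, and compactness arguments for GCFs are familiar from screening \citep{carlier}. What we add is the combination: a bound on the gradient error that is monotone in the approximant, so that Dini's argument applies to gradients directly.

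\section{Background}\label{sec:background}

\subsection{Generalized Convexity}

Let $X\subseteq\R^d$ be nonempty and compact, and let $Y$ be any nonempty set. We assume that the sections $\Phi(\cdot,y)$ of the kernel $\Phi:X\times Y\to\R$ share a Lipschitz constant $\lambda$. This holds in the setting of \citet{nehzati}, where $Y$ is compact and $\Phi$ is locally Lipschitz.

A \emph{branch} is a function $\Phi(\cdot,y)-p$ with $y\in Y$ and $p\in\R$. The class $\CY$ of \emph{$Y$-convex} functions consists of the real-valued suprema of families of branches. The class $\FCY$ of \emph{finitely $Y$-convex} functions consists of the maxima of finite families. This agrees with the definition by transforms, because
\[
\sup_{a}\{\Phi(x,y_a)-p_a\}=\sup_{y\in Y}\{\Phi(x,y)-g(y)\}
\quad\text{for}\quad g(y)=\inf\{p_a: y_a=y\},
\]
where $\inf\emptyset=+\infty$. The only transforms left out are the constants $\pm\infty$. It is immediate that $\FCY\subseteq\CY$, that both classes are stable under adding constants, and that their members are $\lambda$-Lipschitz.

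\subsection{Gradients}

Let $\Omega$ be the interior of $X$, and let $D(u)\subseteq\Omega$ be the set of interior points at which $u$ is differentiable. For $t>0$, the open set
\[
X_t=\{x:\operatorname{dist}(x,\R^d\setminus X)>t\}
\]
consists of points from which every step of length $t$ stays in $X$.

To pass from approximation to the second identity in \eqref{eq:goal}, we use two textbook theorems. A Lipschitz function on $X$ is differentiable almost everywhere in $\Omega$ (Rademacher). A uniformly bounded sequence of $\lambda$-Lipschitz functions on $X$ has a uniformly convergent subsequence (Arzel\`a--Ascoli). By the first, $\nabla\CY$ and $\nabla\FCY$ are sets of almost everywhere defined vector fields on $\Omega$, bounded by $\lambda$.

\section{Method: Monotone Approximation}\label{sec:method}

Let $f\in\CY$ be the supremum of a family of branches. This family is a subset of the separable metric space $C(X)$, so some sequence $b_1,b_2,\dots$ is dense in it. Then $\sup_i b_i=f$, that is,
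\begin{equation}\label{eq:fn}
f_n:=\max(b_1,\dots,b_n)\in\FCY\qquad\text{satisfies}\qquad f_n(x)\uparrow f(x)\quad\text{for all }x\in X .
\end{equation}
This sequence serves for both values and gradients.

\begin{theorem}[Approximation of values]\label{thm:values}
The sequence \eqref{eq:fn} converges to $f$ uniformly on $X$, and $\overline{\FCY}=\CY$ in the uniform norm.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\medskip
For gradients we need a common lower bound on curvature.

\begin{definition}[Semiconvexity]
Let $K\ge0$. We call $u:X\to\R$ \emph{$K$-semiconvex} when $u+\frac K2|\cdot|^2$ is convex on each ball contained in $X$. The sections of $\Phi$ are \emph{equi-semiconvex} when one $K$ works for all of them.
\end{definition}

Suprema of convex functions are convex, so a constant $K$ that works for the sections works for every member of $\CY$. We measure the roughness of $f$ at scale $t$ by
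\[
\omega_t(x)=\max_{|h|=t}\frac{f(x+h)+f(x-h)-2f(x)}{t}+Kt,\qquad x\in X_t .
\]
This is continuous in $x$, since $f$ is uniformly continuous. If $x\in D(f)$, the linear terms cancel and $\omega_t(x)\to0$ as $t\to0$.

\begin{proposition}[Gradient comparison]\label{prop:compare}
Let $u\le f$ be continuous $K$-semiconvex functions on $X$. For $t>0$ and $x\in X_t\cap D(u)\cap D(f)$,
\begin{equation}\label{eq:compare}
|\nabla u(x)-\nabla f(x)|\;\le\;\omega_t(x)+\frac{f(x)-u(x)}{t}.
\end{equation}
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\medskip
The right side of \eqref{eq:compare} is continuous in $x$ and decreases as $u$ increases. These are the two properties that Dini's argument requires.

\begin{theorem}[Approximation of gradients]\label{thm:gradients}
Suppose that the sections of $\Phi$ are equi-semiconvex.
\begin{enumerate}
\item[(a)] Let $f\in\CY$, let $S\subseteq D(f)$ be compact, and let $\epsilon>0$. For all large $n$, the sequence \eqref{eq:fn} satisfies $|\nabla f_n-\nabla f|<\epsilon$ at every point of $S$ where $\nabla f_n$ exists.
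\item[(b)] We have
\[
\overline{\nabla\FCY}=\nabla\CY,
\]
where the bar denotes the set of limits of sequences in any one of these senses: almost everywhere on $\Omega$, in measure, or in $L^p(\Omega;\R^d)$ with $1\le p<\infty$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\medskip
The set $D(f)$ can fail to be compact by accumulating at a kink of $f$ or at the boundary of $X$. Either one can rule out uniform approximation on all of $D(f)$.

\begin{proposition}[Failure of global uniformity]\label{prop:sharp}
Each of the following occurs for some disc $X\subseteq\R^2$, compact set $Y$ and polynomial kernel $\Phi$.
\begin{enumerate}
\item[(a)] The kernel is the inner product, and some $f\in\CY$ satisfies $\|\nabla u-\nabla f\|_{L^\infty}\ge\frac12$ for all $u\in\FCY$.
\item[(b)] The zero function is $Y$-convex, and $\|\nabla u\|_{L^\infty}\ge1$ for all $u\in\FCY$.
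\end{enumerate}
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:examples}.

\medskip
Polynomial kernels on such sets are Lipschitz and have equi-semiconvex sections. The uniformity claimed in \citet[Proposition 4.7]{nehzati}, and used in the proof of Theorem 4.10 there, therefore has to be localized, as it is in Theorem~\ref{thm:gradients}(a).

The same proof handles the smoothed models
\[
s_n=\frac1n\ln\Big(\frac1n\sum_{i=1}^n e^{n b_i}\Big).
\]
After absorbing the inner factor $1/n$ into the intercepts and merging terms with the same $y$, this is a log-sum-exp transform with parameter $\tau=n$. The next result thus contains \citet[Theorem 4.11]{nehzati}.

\begin{theorem}[Log-sum-exp models]\label{thm:smooth}
The functions $s_n$ converge to $f$ uniformly. If the sections of $\Phi$ are equi-semiconvex, Theorem~\ref{thm:gradients}(a) holds with $s_n$ in place of $f_n$.
\end{theorem}
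\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\begin{remark}
\citet[Proposition 4.1]{nehzati} also chooses the support points independently of $f$. The theorems above do not need this, but it too follows without conjugation. Let $Y$ be compact and let $\Phi$ be $\lambda$-Lipschitz in $y$ as well. In $f=\sup_a\{\Phi(\cdot,y_a)-p_a\}$, move each $y_a$ to a nearest point of a fixed finite $\delta$-net of $Y$. Each branch changes by at most $\lambda\delta$, and hence so does the supremum.
\end{remark}

\section{Applications}\label{sec:applications}

The convergence in Theorem~\ref{thm:gradients} suffices for the two motivating problems. Suppose that $Y$ is compact, that $\Phi$ is continuous with equi-semiconvex sections differentiable on $\Omega$, and that $\nabla_x\Phi(x,\cdot)$ is continuous and injective for each $x\in\Omega$.

\subsection{Optimal Transport}

Let $T_n(x)\in Y$ be the support point of the first branch attaining $f_n(x)$. This branch touches $f_n$ from below, so $\nabla f_n(x)=\nabla_x\Phi(x,T_n(x))$ on $D(f_n)$. A continuous injection of a compact set into $\R^d$ has closed range and a continuous inverse. Therefore, for almost every $x\in\Omega$,
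\[
T_n(x)\longrightarrow T(x):=\big(\nabla_x\Phi(x,\cdot)\big)^{-1}\big(\nabla f(x)\big),
\]
which is the transport map associated with the potential $f$.

\subsection{Mechanism Design}

Let $f\ge0$ be an indirect utility, and let $P$ be a continuous production cost on $Y$. The finite menus with utilities $v_n=f_n+\|f-f_n\|_\infty\ge f$ satisfy the participation constraint and allocate $T_n$. Their profits $\Phi(x,T_n(x))-v_n(x)-P(T_n(x))$ converge boundedly and almost everywhere to the profit under $f$. Expected profits thus converge whenever the type distribution has a density on $\Omega$.

\section{Conclusion}\label{sec:conclusion}

Any increasing sequence of finite maxima that converges pointwise to a GCF approximates its values and, for equi-semiconvex sections, its gradient. Both facts follow from monotonicity and compactness once \eqref{eq:compare} is available. The argument gives no rate in the number of branches. Rates for $C^{1,1}$ convex and semiconvex targets are obtained by \citet{park}, and lower bounds for transport maps by \citet{micheli}.

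\appendix
\section{Appendix}\label{appendix}

\subsection{Proofs}\label{app:main}

\paragraph{Proof of Proposition~\ref{prop:compare} (Gradient comparison).}
Let $|h|=t$. A convex function lies above its tangent planes. Applying this at $x$ to $u+\frac K2|\cdot|^2$ and $f+\frac K2|\cdot|^2$ gives
\begin{align*}
\ip{\nabla u(x)}{h}&\le u(x+h)-u(x)+\tfrac K2t^2,\\
-\ip{\nabla f(x)}{h}&\le f(x-h)-f(x)+\tfrac K2t^2.
\end{align*}
Add these, use $u(x+h)\le f(x+h)$, divide by $t$ and maximize over $h$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:values} (Approximation of values).}
For $\epsilon>0$, the sets $\{f-f_n<\epsilon\}$ are open in $X$, increase with $n$ and cover $X$. By compactness they equal $X$ for all large $n$.

Conversely, let $u$ be a uniform limit of functions $u_n\in\FCY$. Then $u=\sup_n\,(u_n-\|u_n-u\|_\infty)$ is a supremum of branches, so $u\in\CY$. \hfill$\square$

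\paragraph{Proof of Theorem~\ref{thm:gradients} (Approximation of gradients).}
(a) The sets
\begin{equation}\label{eq:Un}
U_n=\bigcup_{t>0}\Big\{x\in X_t:\ \omega_t(x)+\frac{f(x)-f_n(x)}{t}<\epsilon\Big\}
\end{equation}
are open and increase with $n$. They cover $D(f)$: given $x\in D(f)$, first choose $t$ with $x\in X_t$ and $\omega_t(x)<\epsilon$, and then take $n$ large. By compactness $S\subseteq U_n$ for all large $n$. On $U_n$, \eqref{eq:compare} gives $|\nabla f_n-\nabla f|<\epsilon$ wherever both gradients exist.

(b) Part (a) for one-point sets, with Rademacher's theorem, gives $\nabla f_n\to\nabla f$ almost everywhere. The gradients are bounded by $\lambda$, so they also converge in $L^p$ and in measure. This proves ``$\supseteq$''.

For ``$\subseteq$'', let $u_n\in\FCY$ and let $\nabla u_n\to v$ in one of the three senses. Shift the $u_n$ so that they vanish at a common point. Along a subsequence, $\nabla u_n\to v$ almost everywhere and, by Arzel\`a--Ascoli, $u_n$ converges uniformly to some $f$. Theorem~\ref{thm:values} gives $f\in\CY$. Apply \eqref{eq:compare} to $u_n-\|u_n-f\|_\infty\le f$ and let $n\to\infty$. For almost every $x\in\Omega$ we get $|v(x)-\nabla f(x)|\le\omega_t(x)$ for all small $t$, and so $v(x)=\nabla f(x)$. \hfill$\square$

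\paragraph{Proof of Theorem~\ref{thm:smooth} (Log-sum-exp models).}
We have $f_n-\frac{\ln n}{n}\le s_n\le f_n\le f$, which gives uniform convergence. The function $s_n+\frac K2|\cdot|^2$ is obtained by applying the formula for $s_n$ to the functions $b_i+\frac K2|\cdot|^2$. Log-sum-exp is convex and increasing in each argument, so $s_n$ is $K$-semiconvex when the sections are. Now repeat the proof of Theorem~\ref{thm:gradients}(a), replacing $f-f_n$ in \eqref{eq:Un} by $f-f_n+\frac{\ln n}{n}$. This bounds $f-s_n$ and decreases to zero for $n\ge3$. \hfill$\square$

\subsection{Counterexamples}\label{app:examples}

\paragraph{Proof of Proposition~\ref{prop:sharp} (Failure of global uniformity).}
(a) Let $X$ and $Y$ be the closed discs of radii $2$ and $1$ about the origin, and let
\[
f(x)=\sup_{y\in Y}\{\ip{x}{y}-|y|\}=\max(|x|-1,0).
\]
Any $u\in\FCY$ is locally affine off finitely many lines, and these meet the unit circle in finitely many points. So $\nabla u$ equals a constant $q$ near some point of that circle. Since $\nabla f=0$ inside the circle and $|\nabla f|=1$ outside it,
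\[
\|\nabla u-\nabla f\|_{L^\infty}\ge\max(|q|,\,1-|q|)\ge\tfrac12 .
\]

(b) Let $X$ be the closed unit disc, let $Y=\partial X\times[0,1]$, and let $R$ be the rotation by $2$ radians, which has no finite orbit on $\partial X$. Put
\[
\Phi\big(x,(e,r)\big)=-|x-re|^2\,\big(1-\ip{x}{Re}\big).
\]
Then $\Phi\le0$, with equality exactly when $x=re$ or $x=Re$. In particular $\sup_y\Phi(\cdot,y)=0$. At $x=Re$, the gradient of the section has length $|Re-re|^2=1+r^2-2r\cos2\ge1$.

Let $u=\max_i\{\Phi(\cdot,(e_i,r_i))-p_i\}$ be a finite maximum. Write $p=\min_ip_i$ and $E=\{e_i:p_i=p\}$. Since $E$ is finite and nonempty, there is $e\in E$ with $z:=Re\notin E$. Then $u(z)=-p$. A branch $j$ attaining this value has $p_j=p$, and $z=r_je_j$ or $z=Re_j$. The first case would force $z=e_j\in E$. So every branch that is maximal at $z$ has a gradient of length at least $1$ there.

By continuity, only these branches can be maximal near $z$. At a point of $D(u)$, the gradient of $u$ equals that of any maximal branch. Hence $|\nabla u(x)|\ge1-o(1)$ as $x\to z$ in $D(u)$, and $\|\nabla u\|_{L^\infty}\ge1$. \hfill$\square$

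\end{document}
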